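# The price of time-independent maintenance at scheduled and unscheduled opportunities

Claude

*Autonomous unpublished manuscript*

## Abstract

Motivated by the use of constant control limits in condition-based maintenance, we ask how much is lost by ignoring the time until the next scheduled visit. A single component passes through $n$ working states with exponential sojourn times and then fails. It can be replaced preventively at scheduled opportunities, $\tau$ time units apart, and at Poisson opportunities of rate $\lambda$. The scheduled, unscheduled and corrective replacement costs satisfy $0<c_{\rm so}\le c_{\rm uso}<c_c$. We study the worst-case ratio between the long-run average costs of the best time-independent policy and of the optimal policy. For the three-state model ($n=2$) it is exactly $4/3$, and exactly $4/(3+(1-p)^2)$ if preventive maintenance succeeds with probability $p$. With perfect maintenance and more states no constant bound survives: up to polynomial factors, the worst case lies between $(9/8)^{n/2}$ and $(5/4)^n$. For fixed $\lambda,\tau,c_{\rm uso},c_c$ and unrestricted $n$, it equals $c_c/(c_{\rm uso}+(c_c-c_{\rm uso})e^{-\lambda\tau})$. The lower bounds also hold for randomised time-independent policies.

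## 1 Introduction

In condition-based maintenance (CBM) with opportunities, a common rule is to replace a component when its degradation has passed a fixed limit. Zhu et al. (2017) evaluate and optimise such a limit in the presence of scheduled and unscheduled downs, and Poppe et al. (2018) use two fixed limits in a related model. For a component with three states, Kálosi et al. (2016) showed that the optimal decision at an unscheduled opportunity depends on the time until the next scheduled one. Drent et al. (2019) extended this to imperfect maintenance. Both papers list models with more states as future work.

The value of this time dependence has been assessed on numerical instances. In the table of Kálosi et al. (2016), the better of two time-independent policies is always within 2% of the optimum. This raises two questions. How large can the gain from time dependence be in their model? Does it stay bounded when the model has more states? We answer the first exactly and the second in the negative, and we bound the growth from both sides. To our knowledge, no worst-case comparison of this kind was available, even for three states.

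Section 2 contains the model. In Section 3 we derive the sharp constant for three states. In Section 4 we derive the sharp bound when the number of states is unrestricted, and in Section 5 we show that the worst case is exponential in the number of states. Section 6 gives a numerical illustration and Section 7 concludes.

## 2 Model formulation

A continuously monitored component has working states $n,n-1,\dots,1$, with $n\ge2$, and failure state $0$. A new component is in state $n$. It stays in state $i$ for an exponential time with rate $\mu_i>0$ and then moves to $i-1$. At failure it is replaced instantaneously at cost $c_c$. We write $X(s)$ for the state at time $s$, with $X(0)=n$.

Scheduled opportunities (SOs) occur at $\tau,2\tau,\dots$. Unscheduled opportunities (USOs) form an independent Poisson process with rate $\lambda>0$. A preventive replacement costs $c_{\rm so}$ at an SO and $c_{\rm uso}$ at a USO, where $0<c_{\rm so}\le c_{\rm uso}<c_c$. The case $n=2$ is the model of Kálosi et al. (2016).

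A policy may use the whole past and may randomise. Its long-run average cost is $g(\pi)=\limsup_{T\to\infty}\mathbb E\,C(T)/T$, where $C(T)$ is the cost up to time $T$. Let $g^*=\inf_\pi g(\pi)$. We use two classes of time-independent policies.

* A **static policy** replaces with a probability that depends only on the current state and the type of the opportunity. Let $g_{\rm st}$ be the infimum of their costs.
* A **constant control-limit policy** has one limit for SOs and one for USOs, each in $\{0,\dots,n\}$. It replaces if and only if the state is at most the relevant limit.

Our upper bounds are achieved by constant control-limit policies, and our lower bounds hold for all static policies. In all proofs we rescale time so that $\tau=1$. A *period* is the interval between two consecutive SOs.

We will use the following standard coupling. Let $N$ count the replacements since a given epoch, and define the *wear* $Y=nN+(n-X)$. Without preventive replacements $Y$ is a pure birth process. A preventive replacement moves $Y$ up to the next multiple of $n$. Let two copies degrade independently while they differ and together while they agree. Since births have size one, we obtain:

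**(C)** *A copy without preventive replacements never overtakes a copy that starts with at least as much wear. This remains true conditionally on the USO epochs.*

## 3 Derivation of the sharp constant for three states

In this section $n=2$, and we allow imperfect maintenance as in Drent et al. (2019), with a fixed schedule. A preventive action is always paid for. It restores state $2$ with probability $p\in(0,1]$ and has no effect with probability $q=1-p$. Both of the following policies are idle in state $2$. In state $1$, policy $a_{\rm so}$ acts at SOs only, and policy $a_{\rm alw}$ acts at all opportunities.

**Theorem 1.** *Let $n=2$ and $p\in(0,1]$. Either a constant control-limit policy is optimal, or it is optimal to act in state $1$ at SOs and at those USOs whose remaining time to the next SO exceeds some $t^*\in(0,\tau)$. In the latter case, use $a_{\rm alw}$ if $t^*\le(1-p/2)\tau$ and $a_{\rm so}$ otherwise. The cost of this policy is at most*
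$$\frac{4}{3+q^2}\,g^*.$$
*For every $p$, the supremum of $g_{\rm st}/g^*$ over the remaining parameters equals $4/(3+q^2)$. In particular, it equals $4/3$ under perfect maintenance.*

The threshold structure is due to the two papers cited above, as is the idea of studying the difference between the relative values of the two states. We need this difference in a form that also gives the cost. Put
$$\mu=\mu_1+\mu_2,\qquad K=\mu_1c_c/\mu,\qquad c=c_{\rm uso}/p,\qquad \nu=\lambda p,$$
and let $t\in[0,1]$ be the remaining time until the next SO.

**Proposition 1.** *The problem*
$$D'=\mu(K-D)-\nu(D-c)^+,\qquad D(0)=\min\{D(1),\,c_{\rm so}+qD(1)\}\tag{1}$$
*has a unique solution. It is nonnegative, and $g^*=\mu_2\int_0^1D$. It is optimal to be idle in state $2$ and, in state $1$, to act at a USO when $D(t)>c$ and at an SO when $c_{\rm so}+qD(1)<D(1)$. Ties may be broken arbitrarily.*

*The static policy that is idle in state $2$ and acts in state $1$ with probability $\alpha$ at USOs and $\beta$ at SOs has cost $\mu_2\int_0^1\widetilde D$. Here $\widetilde D\ge0$ is the unique solution of*
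$$\widetilde D'=\mu(K-\widetilde D)-\nu\alpha(\widetilde D-c),\qquad \widetilde D(0)=\beta c_{\rm so}+(1-\beta p)\widetilde D(1).\tag{2}$$

*Proof.* Solve the differential equation from a given initial value and then apply the boundary map. This is a contraction with constant $e^{-\mu}$ that preserves $[0,\infty)$, which gives existence, uniqueness and nonnegativity.

For (1), set $g=\mu_2\int_0^1D$, $h_2(t)=\mu_2\int_0^tD-gt$ and $h_1=h_2+D$. Then
$$h_2'=\mu_2(h_1-h_2)-g,\qquad h_1'=\mu_1(c_c+h_2-h_1)+\lambda\min\{0,\,c_{\rm uso}+p(h_2-h_1)\}-g,$$
$$h_2(0)=h_2(1),\qquad h_1(0)=\min\{h_1(1),\,c_{\rm so}+ph_2(1)+qh_1(1)\}.$$
Acting in state $2$ only adds cost. Hence $C(T)-gT$, plus $h$ evaluated at the current state and remaining time, is a submartingale under every policy. It is a martingale under the minimising actions. Since $h$ is bounded, $g=g^*$. For (2), the same computation applies with the minima replaced by the corresponding averages. ∎

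*Proof of Theorem 1.* A solution of a scalar autonomous equation is monotone, so the solution $D$ of (1) is nondecreasing. If $D-c$ does not change sign, the optimal actions do not depend on $t$, and a constant control-limit policy is optimal.

Otherwise $D(x)=c$ for some $x=t^*\in(0,1)$, and $D(0)=c_{\rm so}+qD(1)<D(1)$. The function $D$ is increasing. It is concave because the right-hand side of its equation decreases in $D$. Scale the costs so that $c=1$. Then $D(0)\ge q$, and concavity gives
$$A:=\int_0^1(1-D)^+\le\frac{px}2,\qquad \mu(K-1)=D'(x)\le\frac px,\qquad\int_0^1D\ge1-A.\tag{3}$$

*Policy $a_{\rm alw}$.* Take $\alpha=\beta=1$ in (2). The difference $\Delta=\widetilde D-D$ satisfies
$$\Delta'=-(\mu+\nu)\Delta+\nu(1-D)^+,\qquad\Delta(0)=q\Delta(1).$$
Thus $\Delta\ge0$, and integration gives $(\mu+\nu)\int_0^1\Delta=\nu A-p\Delta(1)\le\nu A$. By (3),
$$\frac{g(a_{\rm alw})}{g^*}\le1+\frac{A}{1-A}\le\frac1{1-px/2}.\tag{4}$$

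*Policy $a_{\rm so}$.* Take $\alpha=0$ and $\beta=1$. Now
$$\Delta'=-\mu\Delta+\nu(D-1)^+,\qquad\Delta(0)=q\Delta(1),$$
so again $\Delta\ge0$. For $t>x$ we have $\nu(D-1)=\mu(K-D)-D'\le p/x$, by (3). Therefore $\Delta'\le(p/x)\mathbf 1\{t>x\}$. It follows that $p\Delta(1)=\Delta(1)-\Delta(0)\le p(1-x)/x$, and
$$\int_0^1\Delta\le\frac{q(1-x)}x+\frac{p(1-x)^2}{2x}.$$
Dividing by $\int_0^1D\ge1-px/2$ and simplifying, we find
$$\frac{g(a_{\rm so})}{g^*}\le\frac{1-p/2}{x(1-px/2)}.\tag{5}$$
On $(0,1)$, the bound (4) increases in $x$ and the bound (5) decreases. At $x_0=1-p/2=(1+q)/2$ both equal $4/(3+q^2)$. This proves the upper bound.

*Sharpness.* Let $\kappa=p/x_0$ and $0<\varepsilon<1$. Take
$$\mu_1=\mu_2=\frac\varepsilon2,\quad\lambda=\frac1{p\varepsilon},\quad c_{\rm so}=p\varepsilon,\quad c_{\rm uso}=p,\quad c_c=2\Big(1+\frac\kappa\varepsilon\Big).$$
Then $c=1$, $\nu=1/\varepsilon$ and $\mu(K-1)=\kappa$.

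Consider any static policy, which we may take to be idle in state $2$. We claim that $I=\int_0^1\widetilde D\ge1$. Suppose $I<1$. Since $\widetilde D(0)\ge q\widetilde D(1)$, integrating (2) gives
$$p\widetilde D(1)\ge\widetilde D(1)-\widetilde D(0)=\mu(K-I)+\nu\alpha(1-I)>\kappa.$$
So $\widetilde D$ is increasing and concave, and $\widetilde D(1)>1/x_0$. But then $I\ge(\widetilde D(0)+\widetilde D(1))/2\ge x_0\widetilde D(1)>1$, a contradiction. Hence $g_{\rm st}\ge\mu_2$.

For the solution of (1), $D'\ge0$ implies $D\le1+\kappa\varepsilon$. Hence $D(0)\le q+O(\varepsilon)$. Also $D'\le\mu K=\kappa+\varepsilon$. Therefore $D(t)\le\min\{1,q+\kappa t\}+O(\varepsilon)$, and
$$g^*/\mu_2\le1-px_0/2+O(\varepsilon)=(3+q^2)/4+O(\varepsilon).$$
Letting $\varepsilon\to0$ completes the proof. ∎

## 4 Derivation of the sharp bound for an unrestricted number of states

From now on maintenance is perfect. We first bound the loss of a policy that never uses a USO. We then show that in the worst case no static policy does better. Thus ignoring the time until the next SO can forfeit the entire benefit of the USOs.

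**Theorem 2.** *Fix $\lambda$, $\tau$ and $c_{\rm uso}<c_c$, and let*
$$\rho=\frac{c_c}{c_{\rm uso}+(c_c-c_{\rm uso})e^{-\lambda\tau}}.$$
*For all $n$, all rates $\mu_i$ and all $c_{\rm so}\in(0,c_{\rm uso}]$, some constant control-limit policy that uses only SOs has cost at most $\rho g^*$. The supremum of $g_{\rm st}/g^*$ over these parameters equals $\rho$.*

*Proof.* Put $\tilde c=c_c/\rho\in(c_{\rm uso},c_c)$.

*Upper bound.* Let $\mathbb E^0_l$ refer to a period that starts in state $l$ and in which no USO is used. Let $N$ be the number of replacements strictly inside a period, and let $X'$ be the state just before its closing SO.

Consider vectors $v$ with $0=v_n\le v_{n-1}\le\dots\le v_1\le c_{\rm so}$. For $b\ge c_{\rm so}$, the quantity $bN+v_{X'}$ is a nondecreasing function of the wear. By (C),
$$w_l=\mathbb E^0_l[\tilde cN+v_{X'}]$$
is nonincreasing in $l$. So $v\mapsto(\min\{w_l-w_n,c_{\rm so}\})_l$ is a continuous map of this compact convex set into itself. By Brouwer's theorem there is a $v$ with
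$$v_l=\min\{w_l-\tilde g,\,c_{\rm so}\},\qquad\tilde g:=w_n.\tag{6}$$
Consider the policy that replaces only at SOs, in the states with $w_l-\tilde g>c_{\rm so}$. It is a constant control-limit policy. Summing (6) over periods shows that its average cost is $\tilde g$ when failures are charged $\tilde c$. Its true cost is therefore at most $\rho\tilde g$.

It remains to show that $g^*\ge\tilde g$. Take any policy, and condition on the past at the start of a period, in state $l$. Let $Z$ be the cost incurred strictly inside the period, plus $v_{X'}$. With probability $e^{-\lambda}$ there is no USO, and then $Z$ has conditional mean
$$w_l+(c_c-\tilde c)\,\mathbb E_l^0N.$$
Otherwise we use $Z\ge c_{\rm uso}N+v_{X'}$ and (C). The conditional mean of $Z$ is then at least
$$\mathbb E^0_l[c_{\rm uso}N+v_{X'}]=w_l-(\tilde c-c_{\rm uso})\,\mathbb E_l^0N.$$
Since $e^{-\lambda}(c_c-\tilde c)=(1-e^{-\lambda})(\tilde c-c_{\rm uso})$, we obtain $\mathbb EZ\ge w_l\ge\tilde g+v_l$. A replacement at an SO costs $c_{\rm so}$ and lowers $v$ by at most $c_{\rm so}$. Summing over periods gives $g^*\ge\tilde g$.

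*The example.* Fix a small $\delta>0$, and take
$$\mu_n=1,\qquad\mu_1=\dots=\mu_{n-1}=\frac{n-1}{1-\delta},\qquad c_{\rm so}=\delta^2.$$
Left alone, a new component spends a time $E$ in state $n$ and a further time $S$ until failure. As $n\to\infty$, $S\to1-\delta$ in probability. In particular, $\varepsilon_n=\mathbb P(E+S\le1-\delta)\to0$. Below, $o(1)$ refers to $n\to\infty$ with $\delta$ fixed.

*A time-dependent policy.* Replace at every SO. If the first component of a period has $E\le\delta$, replace it at the first USO after time $\delta$, provided that it is still in place. Use no other USO.

The probability that $E>\delta$ and the first component fails within the period is $o(1)$. If $E\le\delta$, it fails only if $E+S\le1-\delta$ or there is no USO in $(\delta,1-\delta)$. A later component can fail within the period only if one of the first two components has $E+S\le1-\delta$. After any failure, the expected number of further failures in the period is at most $\mu_n=1$. So later components contribute at most $4\varepsilon_nc_c$. Hence
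$$g^*\le\delta^2+\delta\big[c_{\rm uso}+(c_c-c_{\rm uso})e^{-\lambda(1-2\delta)}\big]+o(1).\tag{7}$$

*Static policies.* Fix a static policy and any state at the start of a period. Follow the first component as if it were left alone, and call a USO *accepted* if the policy would use it. States above the initial one have sojourn time zero. Let $k=\lfloor(n-1)\sqrt\delta\rfloor$. Let $S'$ be the time spent in states $n-1,\dots,k+1$, and let $\mathcal A$ be the event that an accepted USO occurs in one of them. Uniformly in the policy and the initial state,
$$\mathbb P(S'>1-\sqrt\delta/2)=o(1),\qquad\mathbb P(S>1-\delta+\delta^2)=o(1).$$

If $\mathcal A$ occurs, $E\le\sqrt\delta/2$ and $S'\le1-\sqrt\delta/2$, the component is replaced at a USO within the period.

Suppose instead that $\mathcal A$ does not occur, $E\le\delta-\delta^2$, $S\le1-\delta+\delta^2$, and there is no USO in the states $n$ and $k,\dots,1$. Then the component fails within the period. The probability of no USO in states $k,\dots,1$ is at least $(1+\lambda/\mu_1)^{-k}\ge e^{-\lambda\sqrt\delta}$.

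Sojourn times and USOs in different states are independent. So the expected cost of the period is at least
$$\mathbb P(\mathcal A)\,c_{\rm uso}\big(1-e^{-\sqrt\delta/2}\big)+\big(1-\mathbb P(\mathcal A)\big)\,c_c\big(1-e^{-\delta+\delta^2}\big)e^{-\lambda(\delta+\sqrt\delta)}-o(1).$$
For small $\delta$ the coefficient of $\mathbb P(\mathcal A)$ is the larger of the two. Therefore
$$g_{\rm st}\ge c_c\big(1-e^{-\delta+\delta^2}\big)e^{-\lambda(\delta+\sqrt\delta)}-o(1).\tag{8}$$
Divide (8) by (7), let $n\to\infty$, and then let $\delta\to0$. The limit is $c_c/\tilde c=\rho$. ∎

### 4.1 Special cases

If only $\lambda\tau$ is fixed, the supremum of $g_{\rm st}/g^*$ is exactly $e^{\lambda\tau}$. If only $c_c/c_{\rm uso}$ is fixed, it is exactly $c_c/c_{\rm uso}$. So a large loss requires both many USOs per period and relatively expensive failures.

## 5 Derivation of the growth in the number of states

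Let $R_n$ be the supremum of $g_{\rm st}/g^*$ over all instances with $n$ working states and perfect maintenance. Theorem 1 gives $R_2=4/3$, and Theorem 2 shows that $R_n$ is unbounded. We now show that $\ln R_n$ is of order $n$.

**Theorem 3.** *There is an absolute constant $a>0$ such that, for all $n\ge2$,*
$$a\,n^{-5/2}\,(9/8)^{n/2}\le R_n\le640\,n^3\,(5/4)^n.$$
*The lower bound holds already with $\mu_1=\dots=\mu_n$. The upper bound is achieved by a constant control-limit policy.*

### 5.1 The lower bound

*Proof of the lower bound in Theorem 3.* Since $g_{\rm st}\ge g^*$, it suffices to treat large $n$. Take
$$\mu_i=\mu=\frac n6,\quad\lambda=4\mu,\quad c_{\rm uso}=1,\quad c_c=\big(2^{7/3}e^{-1/3}\big)^n,\quad c_{\rm so}=u:=\Big(\frac{2^{7/6}e^{1/6}}3\Big)^n.$$
Note that $u<0.9^n$ and $c_c>1$.

*A time-dependent policy.* With $t$ the remaining time until the next SO, let
$$U(i,t)=\sqrt{c_c}\;3^{-i}e^{2\mu t},$$
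so that $U(n,1)=u$. Replace at every SO, and at a USO if and only if $U(i,t)\ge1$.

The generator of the degradation is $\mathcal Lf(i,t)=-\partial_tf(i,t)+\mu(f(i-1,t)-f(i,t))$. We have $\mathcal LU=0$ and $\mathcal L(U^2)=4\mu U^2=\lambda U^2$. Hence $V=U^2+\lambda tU$ satisfies $\mathcal LV=\lambda U(U-1)$, and so
$$\mathcal LV\le0\quad\text{if }U<1,\qquad\mathcal LV+\lambda(1-V)=\lambda(1-U-\lambda tU)\le0\quad\text{if }U\ge1.$$
Moreover, $V\ge0$ and $V(0,t)\ge c_c$. Consider a component installed at remaining time $t$. By Dynkin's formula, the expected cost of its removal before the next SO is at most $V(n,t)\le v:=(1+\lambda)u$.

Such a removal costs at least $1$, so it has probability at most $v$. Summing over the successive components of a period gives
$$g^*\le u+\frac v{1-v}=O(nu).\tag{9}$$

*Static policies.* Fix a static policy and a state $l$ at the start of a period. Let $T_1<T_2<\dots$ be the epochs of a Poisson process with rate $\mu$. Its first $l$ points are the degradation epochs of the first component. Let $\alpha_j$ be the probability of accepting a USO in state $l-j$, with $\alpha_j=0$ for $j\ge l$. Put $m=\lfloor n/3\rfloor$.

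Suppose first that $\alpha_j\ge1/n$ for some $j<m$. After the $j$th degradation step, an accepted USO precedes the next step with probability
$$\frac{\lambda\alpha_j}{\mu+\lambda\alpha_j}\ge\frac4{n+4}\ge\frac1n.$$
Independently of this, the time until the first of these two events is exponential with rate at least $\mu$. By Stirling's formula, the period has expected cost at least
$$\frac1n\,\mathbb P(T_m\le1)\ge\frac{e^{-\mu}\mu^m}{n\,m!}=\Theta\big(n^{-3/2}e^{n/6}2^{-n/3}\big).$$

Suppose next that $\alpha_j<1/n$ for all $j<m$. Accepted USOs then occur at rate at most $2/3$ before $T_m$, and at rate at most $\lambda$ afterwards. The component fails within the period if $T_m\le\frac12$, $T_n-T_m\le\frac12$, and no USO is accepted before $T_n$. So the expected cost is at least
$$c_c\,e^{-2/3-\lambda/2}\,e^{-\mu}\frac{(\mu/2)^n}{m!\,(n-m)!}=c_c\,\Theta\big(n^{-1}e^{n/2}2^{-8n/3}\big)=\Theta\big(n^{-1}e^{n/6}2^{-n/3}\big).$$

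Both bounds are uniform in $l$ and in the policy. Together with (9), they give
$$\frac{g_{\rm st}}{g^*}=\Omega\Big(n^{-5/2}\big(3\cdot2^{-3/2}\big)^n\Big)=\Omega\big(n^{-5/2}(9/8)^{n/2}\big).\qquad∎$$

### 5.2 The upper bound

Let $E_j$ be independent exponential variables with rates $\mu_j$, and let $S_k=E_1+\dots+E_k$. For $0\le k\le i\le n$ and $t\ge0$, define
$$F_{i,k}(t)=\mathbb P(S_i-S_k\le t),\qquad G_k(t)=\mathbb E\big[e^{-\lambda S_k};\,S_k\le t\big],\qquad B_{i,k}(t)=\mathbb E\big[e^{-\lambda S_k};\,S_i\le t\big].$$
In particular, $F_{i,i}=G_0=1$. The quantity $G_k(t)$ is the probability of failing from state $k$ within time $t$ and before any USO, and it is nonincreasing in $k$.

The functions $F_{i,k}$, $G_k$ and $B_{i,k}$ are constant multiples of distribution functions of sums of $i-k$, $k$ and $i$ independent exponential variables, respectively. Also, $B_{i,k}$ is the convolution of $F_{i,k}$ and $G_k$. Put $\theta=1-1/n$, so that $\theta^n\ge1/4$.

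**Proposition 2.** *If $H$ is the distribution function of a sum of $d\ge1$ independent exponential variables, then $H^{1/d}$ is concave on $[0,\infty)$. In particular, $H(\eta t)\ge\eta^dH(t)$ for $\eta\in[0,1]$.*

*Proof.* Let the rates be $b_1,\dots,b_d$. Then $H(t)$ is the volume of
$$Q_t=\Big\{z\in[0,1)^d:\ -\sum_j b_j^{-1}\ln(1-z_j)\le t\Big\}.$$
The defining function is convex, so $\eta Q_s+(1-\eta)Q_t\subseteq Q_{\eta s+(1-\eta)t}$. The Brunn–Minkowski inequality states that $\operatorname{vol}^{1/d}$ is concave under Minkowski combinations of nonempty compact convex sets (Gardner, 2002). The claim follows. ∎

The next result finds a time by which state $k$ is reached often enough, and which still leaves enough time for a failure.

**Proposition 3.** *Let $0\le k<i\le n$, and write $F=F_{i,k}$, $G=G_k$ and $B=B_{i,k}$. There is a $\sigma\in(0,\theta]$ with*
$$F(\sigma)\ge(4/5)^nF(\theta),\qquad F(\theta)\,G(\theta-\sigma)\ge\frac{B(1)}{16n}.$$

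*Proof.* If $k=0$, then $G=1$ and $B=F$, so $\sigma=\theta$ works by Proposition 2. Let $k\ge1$ and $d=i-k$.

Suppose two positive numbers have sum at most $\theta^2=\theta-\theta/n$. Round the first up to a multiple $s$ of $\theta/n$. Then $0<s<\theta$, and the second number is at most $\theta-s$. A union bound and Proposition 2 therefore give an $s\in(0,\theta)$ with
$$B(1)\le16\,B(\theta^2)\le16n\,F(s)\,G(\theta-s).$$
Let $r=(F(s)/F(\theta))^{1/d}$, $\eta=r^{d/k}$ and $\sigma=\eta s+(1-\eta)\theta$. By Proposition 2,
$$G(\theta-\sigma)\ge\eta^kG(\theta-s)=\frac{F(s)}{F(\theta)}\,G(\theta-s),$$
which proves the second claim.

For the first claim, put $y=k/d$ and $z=1+y=i/d$. Concavity of $F^{1/d}$, followed by maximisation over $r$, gives
$$\Big(\frac{F(\sigma)}{F(\theta)}\Big)^{1/d}\ge1-r^{1/y}(1-r)\ge1-\frac y{(1+y)^{1+1/y}}.$$
From $\ln(1+y)\ge2y/(2+y)$ we get $(1+y)^{1/y}\ge(4+y)/(2+y)$. So the right-hand side is at least $(3z+1)/(z(z+3))$. Finally,
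$$\frac{z(z+3)}{3z+1}\le\frac z3+\frac89\le\Big(\frac54\Big)^z,$$
because the convex function $(5/4)^z-z/3$ has minimum $0.894\ldots>8/9$. Hence $F(\sigma)/F(\theta)\ge(4/5)^{zd}\ge(4/5)^n$. ∎

*Proof of the upper bound in Theorem 3.* For $0\le k<i\le n$, let $a_{i,k}$ be the policy that replaces at SOs in states below $i$, and at USOs in states at most $k$. Under this policy, every replaced component has left state $i$ in the same period. Such departures occur at rate at most $\mu_i$. Therefore
$$g(a_{i,k})\le\mu_ic_{\rm so}+\mu_i\int_0^1\big[c_{\rm uso}\mathbf 1\{k\ge1\}F_{i-1,k}(t)+c_cB_{i-1,k}(t)\big]\,dt.\tag{10}$$

Fix $\gamma>g^*$. Choose a policy $\pi$ and an integer $M$ with $\mathbb E\,C(M)+c_{\rm uso}\le\gamma M$. Put
$$L=16n(5/4)^n,\qquad\varphi=\min\{\gamma/c_{\rm so},\,1+\gamma/c_{\rm uso}\}.$$
We will find a constant control-limit policy with cost at most $40n^2L\gamma$. There are finitely many such policies, so letting $\gamma\downarrow g^*$ then proves the theorem.

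Under $\pi$, the expected number of components used in $[0,M]$ is at most $\varphi M$. For $s\in(0,1)$, let
$$P_l(s)=\frac1M\sum_{j=0}^{M-1}\mathbb P(X(j+s)=l).$$
Each component degrades out of state $l$ at most once, so $\mu_l\int_0^1P_l\le\varphi$. The states with $\mu_l>2n^2\varphi$ thus take up at most a fraction $1/(2n)$ of the time. Hence there is a largest state $i$ with $\mu_i\le2n^2\varphi$, and it satisfies
$$\int_0^{1/n}\sum_{l\le i}P_l(s)\,ds\ge\frac1{2n},\qquad\mu_ic_{\rm so}\le2n^2\gamma.\tag{11}$$
We distinguish three cases. In the first two, $\mu_ic_{\rm uso}\le2n^2(L+1)\gamma\le4n^2L\gamma$.

*Case (i): $c_{\rm uso}\le L\gamma$ and $\lambda<\mu_i$.* Replace at every opportunity. The preventive cost rate is $c_{\rm so}+\lambda c_{\rm uso}\le L\gamma+4n^2L\gamma$. By (C), the expected number of failures between two consecutive opportunities is smallest when that interval starts with a new component. So the corrective cost rate is at most that of $\pi$ on $[0,M]$, hence at most $\gamma$. The total is below $40n^2L\gamma$.

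*Case (ii): $c_{\rm uso}\le L\gamma$ and $\lambda\ge\mu_i$.* Under $\pi$, a component that degrades out of state $l$ in the first $1/n$ of a period fails in that period with probability at least $G_{l-1}(\theta)$. Thus, for every $l$,
$$\gamma\ge c_c\,\mu_lG_{l-1}(\theta)\int_0^{1/n}P_l.$$
For $l<i$ we have
$$\mu_iG_{i-1}\le\mu_iG_l\le\frac{\mu_i\mu_l}{\mu_l+\lambda}\,G_{l-1}\le\mu_lG_{l-1}.$$
Summing over $l\le i$ and using (11) gives $c_c\mu_iG_{i-1}(\theta)\le2n^2\gamma$. By Proposition 2, $c_c\mu_iG_{i-1}(1)\le8n^2\gamma$. Now (10) yields
$$g(a_{i,i-1})\le(2n^2+4n^2L+8n^2)\gamma\le40n^2L\gamma.$$

*Case (iii): $c_{\rm uso}>L\gamma$.* Here $\varphi\le2$, so $\mu_i\le4n^2$. Let $k$ be the largest element of $\{1,\dots,i-1\}$ with $c_{\rm uso}F_{i,k}(\theta)\le L\gamma$, and let $k=0$ if there is none. Then
$$c_{\rm uso}\mathbf 1\{k\ge1\}F_{i,k}(1)\le4L\gamma,\qquad c_{\rm uso}F_{i,k+1}(\theta)>L\gamma.\tag{12}$$
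Take $F,G,B$ and $\sigma$ as in Proposition 3. Since $\theta^2+\theta/n=\theta$, Proposition 2 gives
$$F(\theta)\ge F_{i,k+1}(\theta^2)\,F_{k+1,k}(\theta/n)\ge\frac{F_{i,k+1}(\theta)\,F_{k+1,k}(\theta)}{4n}.$$
Combining this with (12), we obtain
$$\frac\gamma{c_{\rm uso}}F_{k+1,k}(\theta)\le\frac{4n}LF(\theta)\le\frac{F(\sigma)}4.\tag{13}$$

By (11), there is an $s_0\in(0,1/n)$ with $\sum_{l\le i}P_l(s_0)\ge1/2$. Choose one of the $M$ periods uniformly at random, and consider the component in place at time $s_0$ of that period under $\pi$. If it is replaced, let its degradation continue notionally. With probability at least $F(\sigma)/2$, its notional state at time $s_0+\sigma$ is at most $k$.

The probability that it is replaced at a USO in $(s_0,s_0+\sigma]$, while in a state above $k$, is at most $\gamma/c_{\rm uso}$. Given such a replacement, it still has to pass through state $k+1$. It therefore reaches $k$ in time with conditional probability at most $F_{k+1,k}(\theta)$. By (13), with probability at least $F(\sigma)/4$ the component is in a state at most $k$ by time $s_0+\sigma$, without having been replaced beforehand.

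From the first such moment, it fails within a further time $\theta-\sigma$, and before any USO, with probability at least $G(\theta-\sigma)$. Since $s_0+\theta<1$, no SO intervenes. Hence, by Proposition 3,
$$\gamma\ge\frac{c_c}4\,F(\sigma)\,G(\theta-\sigma)\ge\frac{c_cB(1)}{4L}.\tag{14}$$

For a nonnegative nondecreasing function $\psi$, Chebyshev's integral inequality gives
$$\int_0^1\mu_ie^{-\mu_is}\psi(1-s)\,ds\ge(1-e^{-\mu_i})\int_0^1\psi\ge\frac{\mu_i}{1+\mu_i}\int_0^1\psi.$$
For $\psi=F_{i-1,k}$ the left-hand side is $F(1)$, and for $\psi=B_{i-1,k}$ it is $B(1)$. Substituting in (10), and using (11), (12) and (14), we conclude that
$$g(a_{i,k})\le2n^2\gamma+(1+4n^2)\,8L\gamma\le40n^2L\gamma.\qquad∎$$

## 6 Numerical results

Kálosi et al. (2016) take $c_c=15000$ and $c_{\rm uso}=10000$. For these costs, Theorem 2 bounds the loss of the best constant control limits, for any number of states, by 3.3% when $\lambda\tau=0.1$ and by 15.1% when $\lambda\tau=0.5$. The bound is below 50% for every $\lambda\tau$.

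The small differences observed there do not extend to all three-state instances. Take $p=1$, $\tau=1$, $\mu_1=\mu_2=0.1$, $\lambda=20$, $c_{\rm so}=50$, $c_{\rm uso}=1000$ and $c_c=20000$. Proposition 1 gives $t^*\approx0.50$ and the costs in Table 1. The better of $a_{\rm so}$ and $a_{\rm alw}$ is about 22% above the optimum.

| Policy | optimal | $a_{\rm so}$ | $a_{\rm alw}$ |
|---|---|---|---|
| Long-run average cost | 80.6 | 98.2 | 103.8 |

*Table 1: A three-state instance with frequent USOs and expensive failures.*

## 7 Conclusions and future work

In the three-state model with perfect maintenance, using the time until the next scheduled opportunity saves at most a quarter of the cost of the best constant control limits, and this bound is sharp. The guarantee does not extend to longer degradation chains. There the worst-case ratio is exponential in the number of states, and the largest possible loss for given $\lambda\tau$ and $c_c/c_{\rm uso}$ is the one in Theorem 2.

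We have not determined the base of the exponential, which Theorem 3 places between $\sqrt{9/8}\approx1.06$ and $1.25$. The exact values of $R_n$ for $n\ge3$ also remain open, as does the extension of Theorems 2 and 3 to imperfect maintenance.
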